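# The Worst-Case Cost of a Non-Monotonic Penalty Parameter Scheme in a Trust-Region Algorithm for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's trust-region algorithm for equality constrained optimization chooses the penalty parameter of Fletcher's merit function from its last $N$ values. The parameter is monotonic if $N=1$ and may decrease if $N\ge2$. We determine the worst-case number of iterations needed to reach a small first-order tolerance $\varepsilon$, up to factors independent of both $N$ and $\varepsilon$. As in the original theory, the data, their first two derivatives, the pseudo-inverse of the constraint Jacobian and the model Hessians are bounded. The lower bounds require this bound to exceed a fixed constant.

If the tangential steps satisfy an angle condition, which is automatic with one degree of freedom, the order is $\varepsilon^{-2}$ for $N=1$ and $N\varepsilon^{-2}\log(1+1/(N\varepsilon))+N/\varepsilon$ for $N\ge2$. Thus $N=2$ already costs a factor $\log(1/\varepsilon)$. Without the angle condition, and with at least two degrees of freedom, the two orders are $\varepsilon^{-4}$ and $\varepsilon^{-4}\log\min\{N,\varepsilon^{-2}\}+N\varepsilon^{-2}$. With uniformly positive definite reduced Hessians the order is $\varepsilon^{-2}+N$. All these bounds are attained with exact Hessians and full Newton steps.

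Replacing the fixed increment $\rho$ of the penalty parameter $r$ by $\rho r^\nu$, $0<\nu<1$, removes the logarithms, and we find the exact orders for this scheme as well. Under the angle condition, the factor $\log(1/\varepsilon)$ returns when $\nu=1$ and $\rho$ is large.

**Key Words:** Constrained Optimization, Trust Region, Non-Monotonic Penalty Parameter, Worst-Case Complexity, Lower Bounds.

**AMS subject classifications.** 65K05, 90C55, 90C60.

## 1. Introduction

We consider the problem

$$(\mathrm{EQ})\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, $1\le m<n$, and the $n\times m$ matrix $\nabla h$ has full column rank. Let $l(x,\lambda)=f(x)+\lambda^Th(x)$. Let $\lambda(x)$ minimize $\|\nabla f(x)+\nabla h(x)\lambda\|$, and let the columns of $Z(x)$ be an orthonormal basis of the null space of $\nabla h(x)^T$. Stationarity is measured by

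$$\chi(x)=\|Z(x)^T\nabla f(x)\|+\|h(x)\|.$$

Progress is measured by Fletcher's merit function

$$\Phi(x;r)=L(x)+r\|h(x)\|^2,\qquad L(x)=l(x,\lambda(x)).$$

Norms are Euclidean, and a subscript $k$ denotes evaluation at the iterate $x_k$.

Most convergence theories forbid the penalty parameter $r$ to decrease, so one large value burdens all later iterations. El-Alem (1995)[6] removed this restriction. His scheme stores the last $N$ values of $r$ and starts each iteration from a value close to the smallest of them. He proved that, for every $N$ and $\varepsilon>0$, the test $\chi_k<\varepsilon$ is met after finitely many iterations.

That theorem does not distinguish between the values of $N$. We ask how the worst-case number of iterations depends on $N$, and whether the freedom to decrease $r$ has a price.

## 2. The Cost of Non-Monotonicity

Chamberlain (1979)[3] showed that variable metric methods for constrained problems can cycle when the weights in the merit function are allowed to fall. Powell and Yuan (1991)[11], whose predicted reduction is used in [6], kept the penalty parameter monotonic. Other convergent non-monotonic schemes were given by Gomes, Maciel and Martínez (1999)[7] for a trust-region method, and by Birgin and Martínez (2012)[1] for an augmented Lagrangian method.

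Iteration bounds are available for fixed or monotonic parameters. Curtis, O'Neill and Robinson (2024)[4] give an $O(\varepsilon^{-2})$ bound for a deterministic SQP method with uniformly positive definite reduced Hessians. Goyens, Eftekhari and Boumal (2024)[8] obtain this order by descent on Fletcher's function. Dimou and O'Neill (2026)[5] reach $O(\varepsilon^{-3/2})$ with cubic models and Lipschitz Hessians. We know of no published result that determines the cost of a non-monotonic penalty parameter.

We study El-Alem's scheme within a family whose increments are $\rho r^\nu$, his being the case $\nu=0$. Three classes of runs are defined in Section 4. Class $\mathcal G$ has only the global assumptions of [6], with $n-m\ge2$. Class $\mathcal A$ imposes an angle condition and includes all runs with $n-m=1$. Class $\mathcal D$ imposes uniformly positive definite reduced Hessians. For small $\varepsilon$ and a large enough fixed bound on the data, the worst-case number of iterations has exactly the following order, uniformly in $N$.

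**Table 1.**

| Class | $N=1$, $0\le\nu<1$ | $N\ge2$, $\nu=0$ | $N\ge2$, $0<\nu<1$ |
|---|---|---|---|
| $\mathcal G$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}\log\min\{N,\varepsilon^{-2}\}+N\varepsilon^{-2}$ | $\varepsilon^{-4}+N\varepsilon^{-2(1-\nu)}$ |
| $\mathcal A$ | $\varepsilon^{-2}$ | $N\varepsilon^{-2}\log\left(1+\frac1{N\varepsilon}\right)+N\varepsilon^{-1}$ | $\varepsilon^{-2}\min\{N,\varepsilon^{-1}\}^{1-\nu}+N\varepsilon^{-(1-\nu)}$ |
| $\mathcal D$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}+N$ | $\varepsilon^{-2}+N$ |

The logarithms arise as follows. The parameter is forced up to a value $r$ only where $\|h\|=O(1/r)$. A monotonic scheme pays for each unit of $r$ once, so the total added to the merit function is of order $\int dr/r^2<\infty$. For $N\ge2$ an isolated large value is dropped at once. The scheme can then pay an amount of order $1/r$ about $N$ times for each increment it retains, and these payments form a harmonic series. We show that they can all be turned into increases of the objective, which must later be undone by slow steps.

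Counting iterations through the sum of the permitted increases is familiar from non-monotone line searches; see Grapiglia and Sachs (2021)[9]. Constructing slow examples by Hermite interpolation is due to Cartis, Gould and Toint (2010)[2].

Section 3 states the algorithm and Section 4 the assumptions. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 3. The Trust-Region Algorithm

The parameters are an integer $N\ge1$ and numbers

$$\rho>0,\quad 0\le\nu\le1,\quad 0<\tau\le1,\quad 0<\eta_1<\eta_2<1,\quad 0<\Delta_1\le\Delta_*,\quad 0<a_1\le a_2<\tfrac1{\sqrt{1+\tau^2}}<a_3 .$$

The algorithm stops at $x_k$ if $\chi_k<\varepsilon$. Otherwise iteration $k$ makes trials, with a symmetric matrix $B_k$, until one is accepted. We omit $k$ when discussing a single trial.

### 3.1. The Trial Steps

Given the radius $\Delta$, put

$$w=-\nabla h(\nabla h^T\nabla h)^{-1}h,\qquad \alpha=\min\{1,\tau\Delta/\|w\|\},\qquad g=Z^T\nabla f,\qquad \hat g=g+\alpha Z^TBw,$$

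with $\alpha=1$ if $w=0$. Let $v$ maximize

$$Tpred=-\hat g^Tv-\tfrac12v^TZ^TBZv\quad\text{subject to }\|v\|\le\Delta .$$

The trial step is $s=\alpha w+Zv$. It satisfies $\nabla h^Ts=-\alpha h$ and $\|s\|\le\sqrt{1+\tau^2}\,\Delta$. With $\delta\lambda=\lambda(x+s)-\lambda(x)$, define

$$Npred=\alpha(2-\alpha)\|h\|^2,\qquad P=-g^Tv-\tfrac12s^TBZv-(1-\tfrac\alpha2)\,\delta\lambda^Th .$$

The predicted and actual reductions are

$$Pred=P+r\,Npred,\qquad Ared=\Phi(x;r)-\Phi(x+s;r).$$

### 3.2. The Penalty Parameter

Let $\sigma(t)=t+\rho t^\nu$ and $r_0=\dots=r_{1-N}=1$.

**Scheme 3.1.** At iteration $k$, let $\underline r_k$ and $\overline r_k$ be the least and the greatest of $r_{k-N},\dots,r_{k-1}$, and put

$$q_k=\min\{\sigma(\underline r_k),\overline r_k\}.$$

- If $2P+q_kNpred\ge0$, set $r=q_k$.
- Otherwise set $r=\sigma(-2P/Npred)$. We call this a *raise*.

Only the value $r_k$ of the accepted trial is stored, and iteration $k$ is called a raise if that trial is one. For $\nu=0$ this is Scheme 3.4 of [6].

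A raise requires $P<0$. In particular none occurs when $h=0$, since then $P=Tpred\ge0$. In every case,

$$r\ge q_k\ge1,\qquad Pred\ge\tfrac r2Npred\ge\tfrac r2\alpha\|h\|^2. \tag{3.1}$$

### 3.3. The Acceptance Test and the Radius

**Scheme 3.2.**

- If $Ared<\eta_1Pred$, reject $s$ and choose the next radius in $[a_1\|s\|,a_2\|s\|]$.
- If $\eta_1Pred\le Ared<\eta_2Pred$, accept $s$. The next radius is $\min\{\Delta,a_3\|s\|\}$.
- If $Ared\ge\eta_2Pred$, accept $s$. The next radius is $\min\{\Delta_*,\max\{\Delta,a_3\|s\|\}\}$.

A trial of the third kind is *very successful*. It does not reduce the radius.

## 4. The Global Assumptions

We use the assumptions of [6], with the bound named $K\ge2$.

1. All iterates and trial points lie in a convex set $\Omega$, on which $f$ and $h$ are $C^2$.
2. On $\Omega$, the norms of $f,h,\nabla f,\nabla h,\nabla^2f$ and each $\nabla^2h_i$ are at most $K$, and the singular values of $\nabla h$ are at least $1/K$.
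3. $\|B_k\|\le K$ for all $k$.

Among the runs that satisfy these assumptions we distinguish three classes, each with an exponent $\theta$.

- **Class $\mathcal G$** ($\theta=2$): $n-m\ge2$, with no further condition.
- **Class $\mathcal A$** ($\theta=1$): every trial satisfies the angle condition $Tpred\ge\|\hat g\|\|v\|/K$.
- **Class $\mathcal D$** ($\theta=1$): the eigenvalues of every $Z_k^TB_kZ_k$ are at least $1/K$.

The angle condition holds whenever $Z^TBZ=\beta I$ for a scalar $\beta$, and so always when $n-m=1$. Indeed, if $\hat g\ne0$, then $v$ is a positive multiple of $-\hat g$ with $\beta\|v\|\le\|\hat g\|$, so $Tpred\ge\frac12\|\hat g\|\|v\|$.

For a given class and fixed $n,m,K$, let $W(N,\varepsilon)$ be the supremum of the number of iterations performed before the algorithm stops. We take $0<\varepsilon\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, $K$ and the parameters other than $N$, and never on $N$ or $\varepsilon$. We write $X\asymp Y$ if $cY\le X\le CY$.

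## 5. The Upper Bounds

In this section $0\le\nu<1$ and the run belongs to one of the three classes. Every trial is made at a point where $\varepsilon\le\chi\le C$. Section 5.1 bounds the predicted reduction from below, Section 5.2 studies the penalty parameter, and Section 5.3 counts the iterations.

### 5.1. Decrease in the Model

We begin with estimates of the kind used in [6]. The error bound (5.3) is finer than Lemma 5.1 of [6], which matters because $r$ can be as large as a multiple of $\varepsilon^{-2}$.

**LEMMA 5.1.** *Every trial satisfies $\|w\|\asymp\|h\|$, $\|\hat g-g\|\le C\|h\|$, and*

$$Tpred\ge c\|\hat g\|\min\{\Delta,\|\hat g\|\},\qquad \|v\|\ge c\min\{\Delta,\|\hat g\|\}, \tag{5.1}$$

$$|P-Tpred|\le C\|s\|\|h\|,\qquad \|h(x+s)-(1-\alpha)h\|\le C\|s\|^2, \tag{5.2}$$

$$|Ared-Pred|\le C\left(\|s\|^2+r(1-\alpha)\|h\|\|s\|^2+r\|s\|^4\right). \tag{5.3}$$

*Proof.* The first two claims follow from the assumptions, which also make $\lambda$ bounded and Lipschitz on $\Omega$. The first part of (5.1) is the Cauchy decrease $Tpred\ge\frac12\|\hat g\|\min\{\Delta,\|\hat g\|/K\}$ of Powell (1975)[10]. For the second part, either $\|v\|=\Delta$ or $Z^TBZv=-\hat g$.

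The inequalities (5.2) follow from Taylor's theorem and the identity

$$P-Tpred=\tfrac\alpha2w^TBZv-(1-\tfrac\alpha2)\,\delta\lambda^Th .$$

Next,

$$L(x+s)-L(x)=l(x+s,\lambda)-l(x,\lambda)+\delta\lambda^Th(x+s)=g^Tv+(1-\alpha)\,\delta\lambda^Th+O(\|s\|^2).$$

Hence $L(x)-L(x+s)-P=\frac\alpha2\delta\lambda^Th+O(\|s\|^2)$. This is $O(\|s\|^2)$ because $\alpha\|h\|\le C\|s\|$. The rest of $Ared-Pred$ is $r[(1-\alpha)^2\|h\|^2-\|h(x+s)\|^2]$, and (5.2) bounds it by the last two terms of (5.3). □

In class $\mathcal D$ we have $\|v\|\le\min\{\Delta,K\|\hat g\|\}$. By (5.1), therefore, $Tpred\ge c\|\hat g\|\|v\|$ in both classes with $\theta=1$.

The next lemma shows that every trial takes a fixed fraction of the normal step, whatever the penalty parameters are.

**LEMMA 5.2.** *Every trial satisfies $\Delta\ge c\|h\|$. Consequently $\alpha\ge c$ and $Pred\ge c\,r\|h\|^2$.*

*Proof.* We follow the ratio $\Delta/\|h\|$ from one trial to the next. Initially it is at least $\Delta_1/K$. Let $c_0>0$ be a small constant.

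Suppose $\Delta\le c_0\|h\|$. Then $\alpha<1$ and $\alpha\|h\|\ge c\Delta$. By (3.1) and (5.3),

$$Pred\ge c\,r\|h\|\Delta,\qquad |Ared-Pred|\le Cr\Delta^2,$$

so the trial is very successful if $c_0$ is small. Also $\|h(x+s)\|\le\|h\|-c\Delta+C\Delta^2\le\|h\|$, since $\Delta\le c_0K$. The ratio does not decrease.

Suppose $\Delta>c_0\|h\|$. Then $\|s\|\ge\min\{\|w\|,\tau\Delta\}\ge c\|h\|$, so both $\|h\|$ and $\|h(x+s)\|$ are at most $C\|s\|$. In all cases of Scheme 3.2 the next radius is at least $c\|s\|$. The next ratio is therefore at least a positive constant.

Induction gives the first claim. The others follow from the definition of $\alpha$ and (3.1). □

We now locate the points at which a raise is possible.

**LEMMA 5.3.** *There is a constant $c_1>0$ with the following properties.*

*(i) If $\|h\|\le c_1\chi$, then $\|v\|\ge c\min\{\Delta,\chi\}$.*

*(ii) If $\|h\|\le c_1\chi^\theta$, or if $\|h\|\le c_1\chi$ and $\Delta\le\chi$, then $Pred\ge P\ge c\chi\min\{\Delta,\chi\}$.*

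*(iii) At a raise, $r\|h\|\le C$. Every trial has $r\le C\varepsilon^{-\theta}$, and $r\le C$ in class $\mathcal D$.*

*Proof.* Each hypothesis in (i) and (ii) gives $\|h\|\le Cc_1\chi$, so $\|\hat g\|\ge\chi/2$ for small $c_1$. By (5.1),

$$Tpred\ge c\chi\min\{\Delta,\chi\},\qquad \|v\|\ge c\min\{\Delta,\chi\},$$

with $c$ independent of $c_1$. This proves (i). As $\alpha\|w\|\le C\min\{\Delta,\chi\}$, we also have $\|s\|\le C\|v\|$.

We claim that $\|v\|\|h\|\le Cc_1Tpred$ under the hypotheses of (ii). There are three cases.

- If $\|h\|\le c_1\chi$ and $\Delta\le\chi$, use $\|v\|\|h\|\le c_1\chi\Delta$.
- If $\theta=2$ and $\|h\|\le c_1\chi^2$, use $\|v\|\|h\|\le c_1\chi^2\Delta\le Cc_1\chi\min\{\Delta,\chi\}$.
- If $\theta=1$ and $\|h\|\le c_1\chi$, use $\|v\|\|h\|\le2c_1\|\hat g\|\|v\|$.

By (5.2), $P\ge\frac12Tpred$ for small $c_1$, which proves (ii).

At a raise $-2P/Npred>1$. Using $Tpred\ge0$, (5.2) and $\alpha\ge c$, we get

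$$r\le(1+\rho)\frac{-2P}{Npred}\le C\frac{\|s\|}{\|h\|}.$$

Thus $r\|h\|\le C$. Since $P<0$, part (ii) gives $\|h\|>c_1\chi^\theta$, so $r\le C\varepsilon^{-\theta}$. In class $\mathcal D$ we have $\|s\|\le C\chi\le C\|h\|$, so $r\le C$. A trial that is not a raise has $r\le\overline r_k$, and (iii) follows by induction. □

The bound $r\le C\varepsilon^{-2}$ is just strong enough to keep the radius above a multiple of $\varepsilon$.

**LEMMA 5.4.** *Every trial at iteration $k$ satisfies $\Delta\ge c\varepsilon$ and $Pred\ge c\min\{\varepsilon^2,q_k\varepsilon^{2\theta}\}$.*

*Proof.* Let $\Delta\le\varepsilon$. Then $Pred\ge c\varepsilon\Delta$. This follows from Lemma 5.3(ii) if $\|h\|\le c_1\chi$, and from Lemma 5.2 otherwise.

Since $r\le C\varepsilon^{-2}$, the first and third terms of (5.3) are at most $C\Delta^2$. The second vanishes unless $\alpha<1$. In that case $\Delta\le C\|h\|$, and the term is at most $C\Delta r\|h\|^2\le C\Delta\,Pred$. Hence $|Ared/Pred-1|\le C\Delta/\varepsilon$. So there is a constant $c_2>0$ such that every trial with $\Delta\le c_2\varepsilon$ is very successful.

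Every trial has $\|s\|\ge c\min\{\Delta,\varepsilon\}$. This follows from Lemma 5.3(i) if $\|h\|\le c_1\chi$, and from $\|s\|\ge\alpha\|w\|\ge c\|h\|$ otherwise. The radius can therefore fall only from above $c_2\varepsilon$, and only to a value at least $\min\{a_1,a_3\}\|s\|\ge c\varepsilon$. This proves the first claim.

If $\|h\|\le c_1\chi^\theta$, Lemma 5.3(ii) now gives $Pred\ge c\varepsilon^2$. Otherwise Lemma 5.2 gives $Pred\ge cq_k\varepsilon^{2\theta}$. □

A rejection multiplies the radius by at most $a_2\sqrt{1+\tau^2}<1$, and an acceptance by at most a constant. By Lemma 5.4, the first $k$ iterations contain at most $C(k+\log(1/\varepsilon))$ trials. The upper bounds below therefore also hold for the number of function evaluations.

### 5.2. The Growth of the Penalty Parameter

The following lemma depends only on Scheme 3.1 and holds for $\nu=1$ as well. It shows that $\{r_k\}$ is a monotonic sequence interrupted by raises.

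**LEMMA 5.5.** *(i) The sequence $\{q_k\}$ is nondecreasing, and $q_{k+1}\le\sigma(r_k)$.*

*(ii) If $k$ is a raise, then $q_{k+N}\ge\sigma(q_k)$.*

*(iii) If $k$ is not a raise, then $q_i\le\sigma(q_k)$ for $i\le k+N$.*

*(iv) If none of $k,\dots,k'$ is a raise, then $q_{k'+1}\le\sigma(q_k)$.*

*Proof.* Since $r_k\ge q_k\ge\underline r_k$, the sequence $\{\underline r_k\}$ is nondecreasing. Hence $q_{k+1}\ge\min\{\sigma(\underline r_k),r_k\}\ge q_k$. Also $\underline r_{k+1}\le r_k$, which completes (i).

For (ii), note that $\underline r_{k+N}\ge q_k$ and $\overline r_{k+N}\ge r_k\ge\sigma(q_k)$. For (iii), note that $\underline r_i\le r_k=q_k$ when $k<i\le k+N$. In (iv), if $k+N<i\le k'+1$, then $\overline r_i=q_{i-1}$, so $q_i=q_{i-1}$. Now apply (iii). □

Define $t_1=1$ and $t_{j+1}=\sigma(t_j)$. The differences $t_{j+1}^{1-\nu}-t_j^{1-\nu}$ lie between two positive constants, so

$$t_j\asymp j^{1/(1-\nu)}. \tag{5.4}$$

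Iteration $k$ has *level* $j$ if $t_j\le q_k<t_{j+1}$. The iterations of one level are consecutive. Those that precede the first raise of the level are called *quiet*, and if the level has no raise, all of its iterations are quiet. By Lemma 5.5(ii), each level has at most $N$ iterations that are not quiet.

Fix any finite initial part of the run, and let $E_j$ be the sum of $Pred_k$ over its quiet iterations of level $j$. The next lemma bounds these sums in two ways.

**LEMMA 5.6.** *For all $j$, and for all $j'\le j''$,*

$$E_j\le C,\qquad \sum_{j=j'}^{j''}E_j\le C+C\sum_{j=j'}^{j''}\frac N{t_j}.$$

*If $N=1$, then $\sum_jE_j\le C$.*

*Proof.* Put $U_k=\Phi(x_k;r_{k-1})$. Then $U_k\ge-C$ and

$$U_{k+1}=U_k-Ared_k+(r_k-r_{k-1})\|h_k\|^2. \tag{5.5}$$

Suppose that $k$ is not a raise and that $r_k>r_{k-1}$. By Lemma 5.5(i), $r_k-r_{k-1}\le\rho r_k^\nu$. By Lemma 5.2, the last term of (5.5) is then at most $Cr_k^{\nu-1}Pred_k$. This is at most $\frac{\eta_1}2Pred_k$ if $r_k\ge R$, for a suitable constant $R$. If $r_k=q_k<R$, the term is at most $K^2(q_k-q_{k-1})$, and these amounts sum to at most $K^2R$. So at iterations that are not raises,

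$$U_{k+1}\le U_k-\tfrac{\eta_1}2Pred_k+e_k,\qquad e_k\ge0,\quad\sum_ke_k\le C. \tag{5.6}$$

If $k$ is a raise, then $\|h_k\|\le C/r_k$, and we have both

$$U_{k+1}\le U_k+C\,\frac{\max\{r_k-r_{k-1},0\}}{r_k^2}\qquad\text{and}\qquad U_{k+1}\le\Phi(x_k;r_k)\le C. \tag{5.7}$$

The second inequality of (5.7), together with (5.6) and $U_1\le C$, gives $U_k\le C$ for all $k$. Summing (5.6) over the quiet iterations of level $j$ now gives $E_j\le C$.

Level $j$ has at most $N$ raises, and by (5.7) each increases $U$ by at most $C/t_j$. Summing over the levels $j',\dots,j''$ gives the second bound.

If $N=1$, then $\{r_k\}$ is nondecreasing. The increases in (5.7) then total at most $C\sum_k(1/r_{k-1}-1/r_k)\le C$, which gives the last claim. □

### 5.3. The Main Upper Bound

Define

$$p_j=\min\{\varepsilon^2,t_j\varepsilon^{2\theta}\},\qquad S(N,\varepsilon)=\sum_{j:\ t_j\le\varepsilon^{-\theta}}\left(N+\frac{\min\{1,N/t_j\}}{p_j}\right). \tag{5.8}$$

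The terms are nonincreasing in $j$. Changing their number by a bounded factor therefore changes $S$ by a bounded factor.

**THEOREM 5.7.** *Let $0\le\nu<1$. In classes $\mathcal G$ and $\mathcal A$,*

$$W(1,\varepsilon)\le C\varepsilon^{-2\theta},\qquad W(N,\varepsilon)\le C\,S(N,\varepsilon).$$

*In class $\mathcal D$, $W(N,\varepsilon)\le C(\varepsilon^{-2}+N)$.*

*Proof.* Let $J$ be the highest level in a finite initial part of the run. By Lemma 5.3(iii), $t_J\le C\varepsilon^{-\theta}$. By (5.4), $J$ is at most a constant times the number of terms in (5.8). By Lemma 5.4, the number of iterations is at most

$$NJ+C\sum_{j\le J}E_j/p_j. \tag{5.9}$$

For $t_j\le N$ we use $E_j\le C$. Let $j_0$ be the first index with $t_{j_0}>N$. By Lemma 5.6, the partial sums of $E_j-CN/t_j$ starting from $j_0$ are at most $C$. The weights $1/p_j$ are positive and nonincreasing, so summation by parts gives

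$$\sum_{j=j_0}^J\frac{E_j}{p_j}\le\frac C{p_1}+C\sum_{j=j_0}^J\frac N{t_jp_j}.$$

As $1/p_1\le S$, the quantity (5.9) is at most $CS$.

If $N=1$, the last part of Lemma 5.6 bounds (5.9) by $J+C/p_1\le C\varepsilon^{-2\theta}$. In class $\mathcal D$ we have $J\le C$, $E_j\le C$ and $p_j=\varepsilon^2$. □

## 6. The Lower Bounds

Section 6.1 reduces the construction of a problem to the choice of three finite sequences. Section 6.2 chooses them so as to attain Theorem 5.7. Section 6.3 treats $\nu=1$.

### 6.1. Problems with Prescribed Iterates

Fix $\theta\in\{1,2\}$ with $n-m\ge\theta$, and a bound $M\ge1$. A *schedule* consists of numbers $F_k,\varphi_k,\Lambda_k\in[-M,M]$ for $1\le k\le\bar k+1$ and lengths $\ell_k$ for $1\le k\le\bar k$. In this section $h_k$ denotes the scalar given by

$$h_1=0,\qquad h_{k+1}=\varphi_k-\varphi_{k+1}.$$

We require $|h_k|\le1$ and $h_{\bar k+1}=0$. Each step must be of one of two kinds.

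- A *long* step has $\ell_k=1$.
- A *short* step, allowed only if $\theta=1$, has $\ell_k=\varepsilon$, $F_{k+1}=F_k-\varepsilon^2$, $\varphi_{k+1}=\varphi_k$ and $\Lambda_{k+1}=\Lambda_k$.

The following lemma realizes any schedule by Newton steps.

**LEMMA 6.1.** *For every schedule there are a problem, a convex set $\Omega$ and points $x_1,\dots,x_{\bar k+1}\in\Omega$ with the following properties, where $B_k=\nabla_x^2l(x_k,\lambda_k)$.*

*(i) The data are $C^2$, and the bounds in Assumptions 2 and 3 hold with a constant depending only on $M$, $n$ and $\tau\Delta_1$.*

*(ii) $\chi_k\ge\varepsilon$ for $k\le\bar k$, and $\chi_{\bar k+1}=0$.*

*(iii) For any $\Delta\ge\Delta_1$, the trial step at $x_k$ is the full Newton step $x_{k+1}-x_k$, and*

$$P_k=\varepsilon^\theta\ell_k+\tfrac12(\Lambda_{k+1}-\Lambda_k)h_k,\qquad Npred_k=h_k^2,\qquad Ared_k=F_k-F_{k+1}+r_k(h_k^2-h_{k+1}^2).$$

*(iv) If $\theta=1$, this step satisfies the angle condition, and the eigenvalues of $Z_k^TB_kZ_k$ are at least $\min\{1,2\varepsilon/\ell_k\}$.*

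*Proof.* First let $m=1$, $n=\theta+1$ and $\tau\Delta_1\ge1$. Put $\xi_1=0$ and $\xi_{k+1}=\xi_k+\ell_k$. Let $F,\varphi,\Lambda,\psi$ be the piecewise quintic $C^2$ functions whose value, first derivative and second derivative at $\xi_k$ are, respectively,

$$(F_k,-2\varepsilon^\theta,2\varepsilon^\theta/\ell_k),\qquad(\varphi_k,0,0),\qquad(\Lambda_k,0,0),\qquad(-1,1,0).$$

At the last node use $(F_{\bar k+1},0,0)$ for $F$ and $(0,0,0)$ for $\psi$ instead. Define

$$h(\xi,z,y)=y-\varphi(\xi),\qquad f(\xi,z,y)=F(\xi)+\Lambda(\xi)h+\left[\tfrac12z^2+\varepsilon z\psi(\xi)\right].$$

If $\theta=1$, the variable $z$, the function $\psi$ and the bracket are omitted. Let $x_k=(\xi_k,0,\varphi_k+h_k)$, and let $\Omega$ be the box $\xi_1\le\xi\le\xi_{\bar k+1}$, $|z|\le1$, $|y|\le M$.

On a long interval all the interpolation data are bounded. On a short interval $\varphi$ and $\Lambda$ are constant, and $t\mapsto(F(\xi_k+\varepsilon t)-F_k)/\varepsilon^2$ is a quintic with bounded data on $[0,1]$. Also $\|\nabla h\|\ge1$. This proves (i).

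At $x_k$ the constraint has value $h_k$ and gradient equal to the unit vector in the $y$ direction. Hence $\lambda_k=-\Lambda_k$ and $L_k=F_k$. The $y$ row and column of $B_k$ vanish, so $\hat g=g$. For $k\le\bar k$,

$$g=-2\varepsilon,\quad Z^TBZ=\frac{2\varepsilon}{\ell_k}\quad(\theta=1);\qquad\qquad g=-\begin{pmatrix}2\varepsilon^2\\ \varepsilon\end{pmatrix},\quad Z^TBZ=\begin{pmatrix}2\varepsilon^2&\varepsilon\\ \varepsilon&1\end{pmatrix}\quad(\theta=2).$$

At the last point $g$ and $h$ vanish, so (ii) holds.

Both reduced Hessians are positive definite. The tangential Newton step adds $\ell_k$ to $\xi$ and has $Tpred=\varepsilon^\theta\ell_k$. The full normal step moves $y$ to $\varphi_k=\varphi_{k+1}+h_{k+1}$. Both steps have length at most $1$, so neither is shortened. Claims (iii) and (iv) follow by substitution.

For other dimensions, append variables $y_i$ with constraints $y_i=0$, and free variables $z_i$ that add $\frac12z_i^2$ to $f$. They start and remain at zero.

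Finally, if $\mu=\tau\Delta_1<1$, replace $f(x)$ and $h(x)$ by $f(x/\mu)$ and $h(x/\mu)$. This multiplies steps by $\mu$, gradients by $\mu^{-1}$ and Hessians by $\mu^{-2}$. It leaves $\lambda$, $P$, $Npred$ and $Ared$ unchanged. □

Started at $x_1$, the algorithm follows the schedule as long as its steps are very successful, because the radius then stays at least $\Delta_1$. By (iii), we have $Ared_k\ge Pred_k$ whenever

$$F_k-F_{k+1}\ge P_k+r_kh_{k+1}^2. \tag{6.1}$$

A short step always satisfies (6.1) and is never a raise.

### 6.2. The Main Lower Bound

The next theorem shows that every term of (5.8) is needed.

**THEOREM 6.2.** *Let $0\le\nu<1$. There are $K_0$ and $\varepsilon_0>0$, independent of $N$, such that the following hold for $K\ge K_0$ and $\varepsilon\le\varepsilon_0$. In classes $\mathcal G$ and $\mathcal A$,*

$$W(1,\varepsilon)\ge c\varepsilon^{-2\theta},\qquad W(N,\varepsilon)\ge c\,S(N,\varepsilon)\quad(N\ge2).$$

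*In class $\mathcal D$, $W(N,\varepsilon)\ge c(\varepsilon^{-2}+N)$. These bounds are attained with exact Hessians by runs in which every trial is a very successful full Newton step.*

*Proof.* Take $\varepsilon_0=1/(4t_8)$. Let $1\le Q\le\varepsilon^{-\theta}/4$ and $\delta=1/(2Q)$, so that $\varepsilon^\theta\le\delta/2$. We describe two pieces of schedule. Each begins and ends with $\varphi=\Lambda=h=0$, and each satisfies (6.1) provided that $q_k\le Q$ throughout.

*The climb.* Let $0\le b\le\delta$. Take the following four long steps.

| Step | New $(\varphi,\Lambda)$ | $h_k$ | $h_{k+1}$ | $P_k$ | $F_{k+1}-F_k$ |
|---|---|---|---|---|---|
| 1 | $(\delta,0)$ | $0$ | $-\delta$ | $\varepsilon^\theta$ | $-\delta$ |
| 2 | $(\delta,6)$ | $-\delta$ | $0$ | $\varepsilon^\theta-3\delta$ | $\delta$ |
| 3 | $(0,6)$ | $0$ | $\delta$ | $\varepsilon^\theta$ | $-\delta$ |
| 4 | $(0,0)$ | $\delta$ | $0$ | $\varepsilon^\theta-3\delta$ | $\delta+b$ |

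Steps 1 and 3 are not raises, so (6.1) follows from $\varepsilon^\theta+Q\delta^2\le\delta$. In steps 2 and 4 we have $h_{k+1}=0$ and $P_k\le-2\delta$, so (6.1) holds whatever $r_k$ is. The climb increases $F$ by $b$.

*The descent.* Let $4\varepsilon^\theta\le H\le1$. We lower $F$ from $H$ to $0$ with $P_k\ge0$, and hence without a raise.

If $\theta=1$, take $\lfloor H/(2\varepsilon^2)\rfloor$ short steps. Then take one long step to $F=0$, with $\varphi$ and $\Lambda$ unchanged. It lowers $F$ by at least $H/2\ge\varepsilon=P_k$. This descent has at least $cH/\varepsilon^2$ steps.

If $\theta=2$, take $2\lfloor H/(4Q\varepsilon^4)\rfloor\ge2$ long steps, in which $(\varphi,\Lambda)$ moves alternately to $(\varepsilon^2,-2)$ and to $(0,0)$. Each has $h_{k+1}^2=\varepsilon^4$. The first has $P_k=\varepsilon^2$, and we let it lower $F$ by $\varepsilon^2+Q\varepsilon^4$. In the others $\frac12(\Lambda_{k+1}-\Lambda_k)h_k=-\varepsilon^2$, so $P_k=0$, and we let each lower $F$ by $Q\varepsilon^4$. Finish with one long step to $F=0$, with $\varphi$ and $\Lambda$ unchanged. It has $P_k=\varepsilon^2$ and $h_{k+1}=0$, and it lowers $F$ by at least $H/2-\varepsilon^2\ge\varepsilon^2$. This descent has at least $cH/(Q\varepsilon^4)$ steps.

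*The case $N=1$.* Use one descent with $H=Q=1$. There is no raise, so $q_k=1$ throughout, and the run has at least $c\varepsilon^{-2\theta}$ iterations.

*The case $N\ge2$.* Put

$$Q_i=t_{7i+1},\qquad\delta_i=\frac1{2Q_i},\qquad H_i=\min\{1,N\delta_i\}.$$

Starting from $F=0$, run one stage for each $i\ge1$ with $Q_i\le\varepsilon^{-\theta}/4$. By the choice of $\varepsilon_0$ there is at least one. Stage $i$ consists of $N$ climbs with $Q=Q_i$ and $b=H_i/N$, followed by a descent from $H_i$. The descent is allowed because $H_i\ge2\delta_i\ge4\varepsilon^\theta$. The whole schedule has $M=6$.

We must check that $q_k\le Q_i$ during stage $i$. Number the $4N$ climbing steps from $0$. Those with even numbers are not raises. Put $N'=2\lfloor N/2\rfloor$, so that $2N/3\le N'\le N$; this is where $N\ge2$ is essential. Apply Lemma 5.5(iii) at the climbing steps $0,N',2N',\dots$. Since $6N'\ge4N$, the value of $q$ at the start of the descent is bounded by six applications of $\sigma$ to its value at the start of the stage.

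By Lemma 5.5(iv), one more application bounds $q$ up to the start of the next stage. Since $q_1=t_1$, induction along the run gives $q_k\le t_{7i+1}$ in stage $i$. The algorithm therefore follows the entire schedule.

By (5.4), $Q_i\asymp t_i$. Stage $i$ thus has at least

$$c\left(N+\frac{\min\{1,N/t_i\}}{p_i}\right)$$

iterations. Again by (5.4), the number of stages is at least a constant times the number of terms in (5.8). Hence the run has at least $cS(N,\varepsilon)$ iterations.

*Class $\mathcal D$.* A schedule of $\lfloor\varepsilon^{-2}\rfloor$ short steps from $F=1$ gives $W\ge c\varepsilon^{-2}$. For $N\ge2$, the construction above with $\theta=1$ and with $\varepsilon_0$ in place of $\varepsilon$ gives at least $4N$ iterations with $\chi_k\ge\varepsilon_0\ge\varepsilon$. By Lemma 6.1(iv), both runs belong to $\mathcal D$ if $K_0$ is large enough. □

It remains to evaluate the sum.

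**THEOREM 6.3.** *For $0\le\nu<1$, $K\ge K_0$, $\varepsilon\le\varepsilon_0$ and all $N\ge1$, the order of $W(N,\varepsilon)$ in each class is that given in Table 1.*

*Proof.* By Theorems 5.7 and 6.2, we need only estimate $S$ for $N\ge2$. In (5.8), $p_j=\varepsilon^2$ if $\theta=1$, and $p_j=t_j\varepsilon^4$ if $\theta=2$. By (5.4), the number of $t_j\le x$ is of order $x^{1-\nu}$ for $x\ge1$. The terms $N$ therefore contribute an amount of order $N\varepsilon^{-\theta(1-\nu)}$.

If $\nu=0$, then $t_j\asymp j$, and for $J\ge2$ we have

$$\sum_{j\le J}\min\Big\{1,\frac Nj\Big\}\asymp N\log\Big(1+\frac JN\Big),\qquad\sum_{j\le J}\frac1j\min\Big\{1,\frac Nj\Big\}\asymp\log\min\{N,J\}.$$

Take $J=\varepsilon^{-1}$ in the first sum and $J=\varepsilon^{-2}$ in the second.

If $0<\nu<1$, then $\sum_{t_j>x}1/t_j\le Cx^{-\nu}$. The corresponding two sums are then of order $\min\{N,\varepsilon^{-1}\}^{1-\nu}$ and $1$. □

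### 6.3. Geometric Increments

Table 1 might suggest taking $\nu=1$, so that $\sigma(t)=\gamma t$ with $\gamma=1+\rho$. The following theorem shows that this can bring the logarithm back. The cause is now the increase of $q_k$ that occurs $N$ iterations after a raise, when $\|h_k\|$ need not be of order $1/q_k$.

**THEOREM 6.4.** *Let $\nu=1$, $\gamma(1-\eta_2)>1$ and $N\ge2$. If $K$ is large enough, then in class $\mathcal A$ we have $W(N,\varepsilon)\ge c\varepsilon^{-2}\log(1/\varepsilon)$ for all $\varepsilon$ below a threshold that may depend on $N$.*

*Proof.* Put $2\omega=\gamma(1-\eta_2)-1$ and $c_3=\min\{1/\gamma,\omega/4\}$. We use Lemma 6.1 with $\theta=1$. A stage starts with $h=\Lambda=0$, with $0\le F<\varepsilon^2$, and with all $N$ stored parameters equal to some $t$. Initially $t=1$ and $F=\varphi=0$. Let $\delta=c_3/t$ and suppose that $\delta\ge\varepsilon$. Number the steps of the stage from $0$. Entries of the schedule that are not mentioned stay unchanged.

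Step $0$ is long, adds $\delta$ to $\varphi$, and lowers $F$ by $2\delta\ge\varepsilon+t\delta^2$. It has $r=t$ and satisfies (6.1).

Step $1$ is long and sets $\Lambda=6$. It has $P\le-2\delta$ and satisfies (6.1). Since $-2P/Npred\ge4/\delta>\gamma t$, it is a raise, with $r\ge\gamma^2t$.

Steps $2,\dots,N$ start with $h=0$, so they have $r=q=\gamma t$. Those before step $N$ are short. Step $N$ is long, sets $\Lambda=0$, adds $(\gamma t)^{-1/2}$ to $\varphi$, and lowers $F$ by $1+\varepsilon$. It satisfies (6.1).

Step $N+1$ is long and has $P=\varepsilon$. The least stored value is now $\gamma t$ and the raise is still stored, so $r=q=\gamma^2t$ and $Pred=\varepsilon+\gamma$. Let this step increase $F$ by $\gamma-\eta_2(\gamma+\varepsilon)$. Then $Ared=\eta_2Pred$, so it is very successful.

The net increase of $F$ so far is $2\omega-2\delta-(1+\eta_2)\varepsilon-(N-2)\varepsilon^2$, which is at least $\omega$ for small $\varepsilon$. Now take short steps until $F<\varepsilon^2$. For small $\varepsilon$ there are at least $\lfloor\omega/\varepsilon^2\rfloor\ge N$ of them, all with $r=\gamma^2t$. The next stage can then start with $\gamma^2t$ in place of $t$.

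The condition $\delta\ge\varepsilon$ permits at least $c\log(1/\varepsilon)$ stages. The increments of $\varphi$ form convergent geometric series, so $M$ is bounded independently of $\varepsilon$. □

## 7. Concluding Remarks

We have determined how the worst-case cost of El-Alem's algorithm depends on the number $N$ of stored penalty parameters. With uniformly positive definite reduced Hessians the price of non-monotonicity is an additive term of order $N$. Under the angle condition alone, the order is $\varepsilon^{-2}$ for $N=1$, $\varepsilon^{-2}\log(1/\varepsilon)$ for $N=2$, and $\varepsilon^{-3}$ for $N$ near $1/\varepsilon$.

Two consequences concern the choice of the scheme. First, it is remarked in [6] that $N$ may be set equal to the iteration limit. Our examples keep $\chi_k\ge\varepsilon_0$ for at least $4N$ iterations, so this choice cannot guarantee even the fixed tolerance $\varepsilon_0$, however large the limit is. Second, the increment $\rho\sqrt r$ still lets the parameter fall immediately after an isolated large value. For each fixed $N$ it has the same order in $\varepsilon$ as the monotonic scheme in all three classes.

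Our examples depend on $N$ and $\varepsilon$, their diameter is not uniformly bounded, and only two derivatives of the data are controlled. We have not determined the worst case on a fixed bounded set or for smoother data, nor an upper bound for $\nu=1$.
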